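# A Cube-Root Law for Quickest Change Detection with Deadlines in Adaptive Censoring Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center monitors independent observations for a change between two known distributions. It chooses the censoring strategies of memoryless sensors by feedback, subject to a bound on the pre-change communication rate. For the mean detection delay, this bound is known to cost nothing to first order. We consider the worst-case probability of missing a deadline of $n$ slots. We determine the logarithm of its minimum up to $o(n^{1/3})$, uniformly over average run lengths to false alarm $\zeta\ge n^5$. The result requires exponential moments and a regularity condition on the censoring trade-off. Both are verified for mean shifts at independent Gaussian sensors, at every rate in $(0,1)$. The leading term is the Hoeffding exponent, continued along a tangent beyond a critical deadline. Beyond that deadline a second term of cube-root order appears. Up to an explicit scale factor, its coefficient is the free energy of a stack of mutually avoiding Brownian bridges. When $\ln\zeta=o(n)$, this free energy is $(9\pi^2/8)^{1/3}$.

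## I. Introduction

*Background and Motivations:* A censoring sensor saves energy by transmitting only those observations that fall in a prescribed set [2]. Ren, Johansson, Shi and Shi [1] let the fusion center select this set according to its cumulative sum (CuSum) statistic. Their CuSum-AC algorithm attains the unconstrained first-order delay, in the sense of Lorden [3], at every positive communication rate. The reason is that, after a change, the statistic leaves the censored region in bounded expected time.

A safety specification usually requires more: the alarm must come within a deadline, except with very small probability. The rare runs on which the statistic lingers in the censored region then matter. We ask how reliably a deadline can be met at a given communication rate.

*Related Literatures and Contributions:* First-order optimality for the mean delay is also known under sampling and experiment costs [4], [5]. Without a communication constraint, Huang and Veeravalli [6] give order-optimal bounds on high-probability latency, and Tajer and Heydari [7] study the probability of stopping within a window. Chandar and Tchamkerten [8] study the sampling rate needed to detect a transient change with vanishing error. To our knowledge, the second-order behavior of the miss probability under a rate constraint has not been determined.

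Let $p^*$ be the smallest worst-case probability of missing the deadline $n$. Under Assumptions 1 and 2 below, we prove that, uniformly in $\zeta\ge n^5$,

$$
-\ln p^*=\max_{0\le\alpha\le D}\{\alpha n-\rho(\alpha)\ln\zeta\}-\Lambda(\beta)(\kappa V^2t)^{1/3}+o(n^{1/3}).
$$

The quantities $D,\rho,\kappa,V$ are computed from a single observation. The number $t$ is the excess of $n$ over a critical deadline, and $\beta$ is proportional to $(\ln\zeta)/t$. The function $\Lambda$ does not depend on the model. The converse covers all adaptive censoring policies and stopping times.

The mechanism is as follows. Before the change, every window of $t$ slots must collect nearly its full share of evidence. Fluctuations must therefore be offset by varying the communication rate, which is wasteful because information is concave in the rate. If the evidence process is cut into laps of length $t$, the window requirement says that successive laps, suitably shifted, do not cross. The second-order term is the least cost of keeping them apart.

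Several ideas are borrowed. Switching to full transmission above a CuSum level comes from [1], and a CuSum with added drift appears in Poor [11]. The leading term combines Hoeffding's trade-off [9] with a splitting argument like the straight-line bound of [10]. The inverse-square cost of a finite buffer is familiar from Berry and Gallager [12]. Lemma 2 is a discrete form of the Boué–Dupuis formula [13], and controlled diffusions were used for second-order coding problems in [14]. The constant $\pi^2/6$ for non-crossing paths is classical [15], [16]. Our contribution is the reduction of the detection problem to mutually avoiding paths, with matching bounds in both directions.

*Organizations:* Section II formulates the problem and Section III describes the algorithm. Section IV states the main results, and Section V treats Gaussian networks. Section VI concludes. The proofs are in the Appendices.

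*Notations:* $x^\pm=\max(\pm x,0)$, $\|\cdot\|$ is the supremum norm, and $\mathbb E[Z;A]=\mathbb E[Z\mathbf 1_A]$. The letter $C$ denotes constants that may change from line to line. Throughout, $h=\ln\zeta$.

## II. Problem Setup

In slot $k$, $M$ sensors observe the coordinates of a vector $X_k$. These vectors are independent, with density $f_0$ for $k<\nu$ and $f_1$ for $k\ge\nu$. The two laws are known, distinct and mutually absolutely continuous. The coordinates may be dependent. We write $\mathbb P_\nu$ for the resulting measure and $\mathbb P_\infty$ when there is no change.

A censoring strategy $\psi$ assigns a Borel set to each sensor, which transmits its observation exactly when it lies in that set. Let $c(\psi)$ be the expected fraction of sensors that transmit under $f_0$. Let $\mathcal I_k$ be generated by an independent random seed and by all messages and silences up to slot $k$. A policy $\Psi$ chooses $\psi_k$ measurably from $\mathcal I_{k-1}$. The alarm time $T\ge1$ is an $(\mathcal I_k)$-stopping time. As in [1], feedback is not charged.

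The worst-case probability of missing the deadline $n$ is

$$
p_n(T,\Psi)=\sup_{\nu\ge1}\operatorname{ess\,sup}\ \mathbb P_\nu\{T-\nu+1>n\mid\mathcal I_{\nu-1}\}.
$$

**Problem 1.** For fixed $0<\epsilon<1$, minimize $p_n(T,\Psi)$ subject to

$$
\zeta\le\mathbb E_\infty T<\infty,\qquad \mathbb E_\infty\sum_{k=1}^Tc(\psi_k)\le\epsilon\,\mathbb E_\infty T. \tag{1}
$$

Denote the infimum by $p^*(n,\zeta,\epsilon)$.

**Remark 1.** The second constraint bounds the long-run rate of a system restarted after each false alarm. In [1], the rate is instead a limit conditional on survival. That version cannot support a converse. A procedure could transmit everything until a remote fixed time, and afterwards use a very small no-send region and stop at the first transmission. Its conditional limiting rate would be zero.

Let $\ell=\ln(f_1/f_0)$ and $\varphi(\theta)=\ln\mathbb E_\infty e^{\theta\ell(X_1)}$.

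**Assumption 1.** $\varphi$ is finite on an open interval containing $[0,1]$.

Let $\ell^\psi$ be the log-likelihood ratio of the data received under $\psi$, silences included. Put

$$
K=-\mathbb E_\infty\ell,\qquad K(\psi)=-\mathbb E_\infty\ell^\psi,\qquad V(\psi)=\operatorname{Var}_\infty\ell^\psi .
$$

Since $e^{\ell^\psi}$ is a conditional expectation of $e^\ell$, Jensen's inequality gives $\sup_\psi\mathbb E_\infty e^{s|\ell^\psi|}<\infty$ for some $s>0$. Define

$$
D(e)=\sup\Big\{\sum_jq_jK(\psi_j):\ \sum_jq_jc(\psi_j)\le e\Big\},
$$

where the supremum is over finite mixtures of strategies. This function is concave and nondecreasing. It uses the divergence of the pre-change law from the post-change law, the reverse of the divergence maximized in [1].

**Assumption 2.**

1. $D(\cdot)$ is twice differentiable at $\epsilon$, with $D'(\epsilon)>0>D''(\epsilon)$.
2. For $e$ near $\epsilon$, $D(e)$ is attained by a single strategy of rate $e$, depending measurably on $e$.
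3. There is $V>0$ such that $V(\psi)\to V$ whenever $(c(\psi),K(\psi))\to(\epsilon,D(\epsilon))$.

We abbreviate

$$
D=D(\epsilon)\in(0,K),\qquad\lambda=D'(\epsilon),\qquad\kappa=-D''(\epsilon)/\lambda^2 .
$$

For $0\le\alpha<K$, let $\theta\in(0,1]$ solve $\varphi(\theta)+\alpha\theta=0$, and set $\rho(\alpha)=1/\theta-1$. Differentiation gives $\rho'(\alpha)=1/I_\theta$, where $I_\theta=\theta\varphi'(\theta)-\varphi(\theta)$. Hence $\rho$ is smooth and increasing, and $\rho''>0$.

## III. CuSum-AC Algorithm with a Reference Path

The algorithm uses one statistic to wake the sensors and another to raise the alarm. Let $\xi^\psi=-\ell^\psi-D$, and write $\xi_k$ for its value in slot $k$. Given an adapted *reference path* $(r_k)$ with $r_0=0$, define

$$
W_k=(W_{k-1}-\xi_k+r_k-r_{k-1})^+,\qquad W_0=0. \tag{2}
$$

Slot $k$ is *awake* if $W_{k-1}\ge a$. In an awake slot every sensor transmits.

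Fix an integer $H\ge2\zeta$, and put

$$
\bar h=\ln(n^2H),\qquad A_m=\min_{0<\theta\le1}\frac{\bar h+m\varphi(\theta)}{\theta}.
$$

The alarm is raised at the first $k$ such that, for some $1\le m\le n$, the last $m$ slots are awake and $\sum_{i=k-m+1}^k\ell(X_i)\ge A_m$. It is raised at time $H$ at the latest. For the analysis, the censoring policy continues to run after the alarm.

It remains to choose the reference path and the strategies for slots that are not awake. The next lemma shows what they must accomplish.

**Lemma 1.** *Let $n\ge2$.*

*(i) The constraints (1) hold if $\sum_{k\le H}\mathbb E_\infty c(\psi_k)\le(\epsilon-1/n)H$.*

*(ii) If $r_j-r_{j+i}\le R_i$ for all $j$ and all sample paths, then*

$$
-\ln p_n\ge\min_{0\le i<n}\Big\{Di-R_i+\sup_{0\le\alpha<K}\big[\alpha(n-1-i)-\rho(\alpha)\bar h\big]\Big\}-a-\ln(n+1).
$$

Thus the reference may absorb the noise in $\xi_k$, provided it never falls far over lags close to the minimizing $i$. Appendix D constructs such a path. Most of the time it follows the noise exactly, while small changes in the communication rate steer it in response to its earlier laps. When the steering fails, it completes a prepared path and $W_k$ absorbs the noise.

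## IV. Performance Analysis

### A. Supporting Definitions

For continuous paths $w,w'$ on $[0,\tau]$ and $\beta>0$, let

$$
G_\beta(w,w')=\max_{s,s'\in[0,\tau]}\Big\{w(s)-w'(s')-\frac{(s-s')^2}{2\beta}\Big\}.
$$

Let $G_0(w,w')=\max_s\{w(s)-w'(s)\}$. For independent standard Brownian bridges $B_1^\circ,\dots,B_N^\circ$ on $[0,\tau]$, with $\tau$ a positive integer, define

$$
P_{N,\tau}(x,\beta)=\mathbb P\{G_\beta(B_i^\circ,B_{i+1}^\circ)\le x,\ 1\le i<N\},
$$

$$
\Lambda_{N,\tau}(\beta)=\inf_{x>0}\Big\{x-\frac{\ln P_{N,\tau}(x,\beta)}{N\tau}\Big\}.
$$

For $\beta=0$, $P_{N,\tau}$ is the probability that bridges placed a distance $x$ apart do not cross. For $\beta>0$, each must also clear a parabolic envelope of its predecessor.

### B. Free Energy and Second-Order Optimality

**Theorem 1.** *The limit $\Lambda(\beta)=\lim_{\tau\to\infty}\liminf_{N\to\infty}\Lambda_{N,\tau}(\beta)$ exists for every $\beta\ge0$. It is continuous and nondecreasing, and*

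$$
\Lambda(0)=\Big(\frac{9\pi^2}{8}\Big)^{1/3},\qquad\lim_{\beta\to\infty}\Lambda(\beta)=\Big(\frac{27\pi^2}{8}\Big)^{1/3}.
$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Put*

$$
E=\max_{0\le\alpha\le D}\{\alpha n-\rho(\alpha)h\},\qquad t=(n-\rho'(D)h)^+,\qquad\beta_n=\frac{\rho''(D)h}{\kappa t}.
$$

*As $n\to\infty$, uniformly in $\zeta\ge n^5$,*

$$
-\ln p^*(n,\zeta,\epsilon)=E-\Lambda(\beta_n)(\kappa V^2t)^{1/3}+o(n^{1/3}), \tag{3}
$$

*where the middle term is zero if $t=0$. The algorithm of Section III attains (3). In particular, if also $\ln\zeta=o(n)$, then*

$$
-\ln p^*=Dn-\rho(D)\ln\zeta-\Big(\frac{9\pi^2\kappa V^2n}{8}\Big)^{1/3}+o(n^{1/3}).
$$

**Remark 2.** Without a rate constraint, and for $n=O(h)$, the optimal value is $\sup_{\alpha<K}\{\alpha n-\rho(\alpha)h\}+O(\ln n)$. This follows from (4) and Lemma 6 below, both with $m=n$. The constraint therefore costs $o(n^{1/3})$ up to the critical deadline $\rho'(D)h$. Beyond it, the leading term follows the tangent of slope $D$.

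**Remark 3.** The converse uses only the average $\sum_{j\ge0}\mathbb P_{j+1}\{T>j+n\}/\mathbb E_\infty T$. Theorem 2 therefore also holds for the criterion $\sup_\nu\mathbb P_\nu\{T-\nu+1>n\mid T\ge\nu\}$.

## V. Gaussian Sensor Networks

**Theorem 3.** *Suppose the sensors are independent and sensor $j$ changes from $\mathcal N(0,1)$ to $\mathcal N(\mu_j,1)$, with $\mu_j\ne0$. Then Assumptions 1 and 2 hold for every $0<\epsilon<1$.*

*Example 1.* This model includes the one simulated in [1]. Here $K=\sum_j\mu_j^2/2$ and $\rho(\alpha)=\alpha/(K-\alpha)$. The critical deadline is $n_0=Kh/(K-D)^2$, and

$$
E=\begin{cases}\big((\sqrt{Kn}-\sqrt h)^+\big)^2,&n\le n_0,\\ Dn-Dh/(K-D),&n>n_0.\end{cases}
$$

In the second case, (3) holds with $t=n-n_0$ and $\beta_n=2Kh/(\kappa t(K-D)^3)$.

## VI. Conclusion and Future Work

Under Assumptions 1 and 2 and for $\zeta\ge n^5$, we have determined the reliability of adaptive censoring under a deadline up to $o(n^{1/3})$. We have no closed form for $\Lambda(\beta)$ when $0<\beta<\infty$, and no rate for the remainder. The policy attaining (3) has long memory and may use feedback in every slot. It would be useful to know how much of either is necessary.

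## Appendix A: Proof of Lemma 1

Let $S_m$ be a sum of $m$ uncensored log-likelihood ratios. Chernoff's bound gives $\mathbb P_\infty\{S_m\ge A_m\}\le e^{-\bar h}$. It also gives $\mathbb P_1\{S_m<A_m\}\le e^{(1-\theta)A_m+m\varphi(\theta)}$ for each $\theta\in(0,1]$. By the definition of $A_m$,

$$
\mathbb P_1\{S_m<A_m\}\le\inf_{0\le\alpha<K}e^{\rho(\alpha)\bar h-\alpha m}. \tag{4}
$$

(i) A union bound yields $\mathbb P_\infty\{T<H\}\le Hne^{-\bar h}=1/n$. Hence $\mathbb E_\infty T\ge(1-1/n)H\ge\zeta$, and $(\epsilon-1/n)H\le\epsilon\mathbb E_\infty T$.

(ii) Let $\nu=j+1$. By (2), on $\{W_{j+i}<a\}$ the log-likelihood ratio of the data received in slots $j+1,\dots,j+i$ is at most $a-Di+R_i$. A change of measure gives

$$
\mathbb P_\nu\{W_{j+i}<a\mid\mathcal I_j\}\le e^{a-Di+R_i}.
$$

Suppose the deadline is missed, and let $m$ be the length of the final run of awake slots among $j+1,\dots,j+n$. If $m\ge1$, the log-likelihood ratio of that run is below $A_m$. If $m<n$, then $W_{j+i}<a$ for $i=n-1-m$. For fixed $m$ these two events are conditionally independent given $\mathcal I_j$. Apply (4) and sum over $m$. The bound for $m=n$ is at most the bound for $m=n-1$. ∎

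## Appendix B: Supporting Lemmas

From now on, expectations involving observations are under $f_0$ unless stated otherwise. Define the *drift* and the *regret* of a strategy by

$$
u(\psi)=\mathbb E\xi^\psi=K(\psi)-D,\qquad g(\psi)=\lambda(c(\psi)-\epsilon)-u(\psi). \tag{5}
$$

By concavity, $g\ge D+\lambda(c-\epsilon)-D(c)\ge0$. If $g\to0$, Assumption 2 forces $c\to\epsilon$ and $g\ge(|D''(\epsilon)|/2-o(1))(c-\epsilon)^2$. Consequently,

$$
g(\psi)\to0\quad\Longrightarrow\quad u^2\le(2/\kappa+o(1))\,g\ \text{ and }\ V(\psi)\to V. \tag{6}
$$

As $u$ is bounded, $u^2\le Cg$ for all strategies. Assumption 2 also provides, for every small $u$, a strategy $\psi^u$ with drift $u$ and regret $(\kappa/2+o(1))u^2$.

Let $b\to\infty$ through integers in such a way that every fixed integer eventually divides $b$, and put $L=\sqrt{Vb}$. Fix $N$ and $\tau$. Take $N$ disjoint blocks of $\tau b$ consecutive slots, in chronological order. Let $w_i(s)$ be $L^{-1}$ times the sum of $\xi_k$ over the first $sb$ slots of block $i$, interpolated linearly.

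**Lemma 2.** *Let $F\ge0$ be bounded and Lipschitz on $C([0,\tau];\mathbb R^N)$, and let $B$ be a standard Brownian motion in $\mathbb R^N$. Put*

$$
\mathcal J=\mathbb EF(w)+\frac1{\kappa V}\,\mathbb E\sum_{k\in\text{blocks}}g(\psi_k),\qquad\mathcal J_0=-\ln\mathbb Ee^{-F(B)}.
$$

*(i) $\mathcal J\ge\mathcal J_0-o(1)$, uniformly over policies.*

*(ii) For large $b$, some rule has $\mathcal J\le\mathcal J_0+1$. It depends only on earlier values of $\xi_k$ in the blocks and uses strategies $\psi^u$ with $u=O(1/L)$.*

*Proof.* Concatenate the increments of the $N$ paths into one path $Z$ on $[0,N\tau]$. First suppose that $F$ depends only on the values of $Z$ on a grid of mesh $1/q$, and has bounded derivatives of all orders.

Let $v(s,z)$ be minus the logarithm of the Brownian conditional expectation of $e^{-F}$, given the earlier grid values and $Z(s)=z$. Between grid times, $v$ has bounded derivatives and solves $v_s+\frac12v_{zz}-\frac12v_z^2=0$. Along a path it starts at $\mathcal J_0$ and ends at $F$. By Taylor's formula, its conditional expected change in one slot, plus $g/(\kappa V)$, is

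$$
\frac g{\kappa V}+\frac{uv_z}L+\frac{Vv_z^2}{2L^2}+\frac{v_{zz}\,(V(\psi)-V+u^2)}{2L^2}+O(L^{-3}). \tag{7}
$$

Fix a small $\eta>0$. By (6), there is $g_0>0$ such that $g<g_0$ implies $g\ge(1-\eta)\kappa u^2/2$ and $|V(\psi)-V+u^2|\le\eta$. Completing the square then bounds (7) below by $-C\eta/L^2$ for large $L$. If $g\ge g_0$, (7) is positive for large $L$. Summing over the $N\tau b$ slots proves (i). The choice $u=-Vv_z/L$ makes (7) equal to $o(L^{-2})$, so it gives $\mathcal J\to\mathcal J_0$.

For general $F$, let $Z^q$ be the polygonal interpolation of $Z$ on the grid. If $\mathbb E\sum g$ is bounded, then

$$
\mathbb E\|Z-Z^q\|\le Cq^{-1/4}.
$$

Indeed, by Burkholder's inequality, the oscillation of the martingale part in one grid cell has fourth moment at most $Cq^{-2}$. By Cauchy–Schwarz, the drift part oscillates by at most $C(q^{-1}\sum g)^{1/2}$ in every cell. The same bound holds for Brownian motion.

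Replace $F(Z)$ by $F(Z^q)$ and mollify it within $1/q$. In (i), only policies with $\mathbb E\sum g\le\kappa V\sup F$ need be considered. The rule for the mollified functional satisfies the same bound up to $o(1)$. Taking $q$ large proves both assertions. ∎

**Lemma 3.** *There are constants $e_0>0$, $Q\ge1$ and $C$ with the following property. For every large $a$ there are a function $u_a$ and a $Q$-Lipschitz function $U\ge0$, with $U(0)\le Qa$ and slope $-Q$ on $(-\infty,0]$, such that*

$$
g(\psi)+\mathbb EU(z-\xi^\psi+e)-U(z) \tag{8}
$$

*satisfies the following bounds.*

*(i) It is at most $C(e^2+a^{-2})$ if $e$ is a constant, $|e|\le e_0$, and $\psi=\psi^{e+u_a(z)}$.*

*(ii) It is at most $0$ if $z\ge a$, $\psi$ is full transmission, and $e$ is a random variable with $|\mathbb Ee|\le e_0$ and $|e|\le e_0+|\xi^{\psi'}|$ for some strategy $\psi'$.*

*Proof.* Let $u_1=K-D>0$ and $g_1$ be the drift and regret of full transmission. Choose $u_0>0$ so that $g(\psi^u)\le\kappa u^2$ for $|u|\le u_0$. Set

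$$
e_0=\tfrac12\min(u_0,u_1),\quad Q=\max\Big(1,\frac{2(g_1+2)}{u_1}\Big),\quad\delta_0=\min\Big(\frac{u_0}{2Q},\frac1{4\kappa}\Big).
$$

In both cases $y=e-\xi^\psi$ satisfies $\mathbb E[y^2\exp(s_0|y|)]\le2C_1$, for fixed $s_0,C_1>0$. Choose $\omega>0$ with $2Q\omega\le s_0$, $C_1\omega\le\delta_0/2$ and $C_1\omega Q^2\le1$.

Put $q=\pi/(\omega a)$. On $(0,a)$, let $U'(z)$ be $q\tan(\pi(z-a/2)/a)$ clipped to $[-Q,Q]$. Extend it by $-Q$ on the left and by $Q$ on the right. Set $U(a/2)=0$ and $u_a=\delta_0U'$.

Then $0\le U''\le\omega(U'^2+q^2)$ almost everywhere, so $\ln(U'^2+q^2)$ is $2Q\omega$-Lipschitz. Taylor's formula gives

$$
\mathbb EU(z+y)-U(z)\le U'(z)\,\mathbb Ey+C_1\omega\,(U'(z)^2+q^2).
$$

In case (i), $\mathbb Ey=-\delta_0U'(z)$ and $g\le2\kappa e^2+2\kappa\delta_0^2U'(z)^2$. The terms in $U'(z)^2$ have a nonpositive sum, leaving $2\kappa e^2+C_1\omega q^2$. In case (ii), (8) is at most $g_1-Qu_1/2+1+C_1\omega q^2$, which is nonpositive for large $a$. ∎

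This lemma controls the communication rate. Define the *charge* of slot $k$ by

$$
\Gamma_k=g(\psi_k)+U(W_{k-1}-\xi_k+r_k-r_{k-1})-U(W_{k-1}).
$$

By (2), $\sum_{k\le H}\xi_k$ is at most $r_H$ plus the total amount added by reflection at zero. Moreover, $U(z)\ge U(z^+)+z^-$. Using (5) and telescoping,

$$
\lambda\sum_{k\le H}\mathbb E[c(\psi_k)-\epsilon]\le Qa+\mathbb Er_H+\sum_{k\le H}\mathbb E\Gamma_k. \tag{9}
$$

**Lemma 4.** *Let $\mathcal R(w)=\sum_{i=1}^NG_\beta(w_i,w_{i+1})$, with indices modulo $N$. For a standard Brownian motion $B$ in $\mathbb R^N$,*

$$
-\ln\mathbb Ee^{-\tau\mathcal R(B)}\ge N(\tau-1)\Lambda_{N,\tau}(\beta)-N\ln\tau.
$$

*Proof.* Let $\Pi(\mathbf x,\mathbf e)$ be the probability that $G_\beta(B_i,B_{i+1})\le x_i$ for all $i$, given $B(\tau)=\mathbf e$. Write $B(s)=B^\circ(s)+s\mathbf e/\tau$. The constraints are jointly convex in $(B^\circ,\mathbf x,\mathbf e)$. A Gaussian measure $\mu$ satisfies $\mu(qA+(1-q)A')\ge\mu(A)^q\mu(A')^{1-q}$ for closed convex sets $A,A'$ and $0<q<1$ [17]. Hence $\Pi$ is log-concave.

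The function $\Pi$ is invariant under cyclic shifts. Since $G_\beta(-w',-w)=G_\beta(w,w')$, it is also invariant under $(x_i,e_i)\mapsto(x_{-i-1},-e_{-i})$. Let $\bar x$ be the mean of the $x_i$. Averaging over these symmetries gives

$$
\Pi(\mathbf x,\mathbf e)\le\Pi(\bar x\mathbf 1,\mathbf 0)\le P_{N,\tau}(\bar x,\beta).
$$

Each $G_\beta(B_i,B_{i+1})$ is nonnegative, and $e^{-\tau G}=\int_G^\infty\tau e^{-\tau x}dx$. Therefore

$$
\mathbb Ee^{-\tau\mathcal R}\le\tau^N\int_{(0,\infty)^N}e^{-\tau N\bar x}P_{N,\tau}(\bar x,\beta)\,d\mathbf x\le\tau^N\sup_{x>0}e^{-(\tau-1)Nx}P_{N,\tau}(x,\beta).
$$

The supremum is at most $e^{-N(\tau-1)\Lambda_{N,\tau}(\beta)}$. ∎

Write $\overline\Lambda=\limsup_\tau\limsup_N\Lambda_{N,\tau}$ and $\underline\Lambda=\liminf_\tau\liminf_N\Lambda_{N,\tau}$. Both are nondecreasing in $\beta$.

**Lemma 5.** *We have $\underline\Lambda(0)=\overline\Lambda(0)=(9\pi^2/8)^{1/3}$. Also $\overline\Lambda(\beta)\le\Lambda_\infty:=(27\pi^2/8)^{1/3}<3.25$, and $\underline\Lambda(\beta)\to\Lambda_\infty$ as $\beta\to\infty$.*

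*Proof.* By the Karlin–McGregor formula [15], the non-crossing probability of bridges is the determinant of the transition densities divided by the product of its diagonal entries. Here this is a Vandermonde determinant:

$$
P_{N,\tau}(x,0)=\det\big[e^{-(i-j)^2x^2/(2\tau)}\big]_{i,j\le N}=\prod_{j=1}^{N-1}(1-e^{-jx^2/\tau})^{N-j}.
$$

Let $\phi(y)=-\ln(1-e^{-y})$, which is decreasing and has integral $\pi^2/6$ over $(0,\infty)$. As $N\to\infty$, $-(N\tau)^{-1}\ln P_{N,\tau}$ increases to $\tau^{-1}\sum_{j\ge1}\phi(jx^2/\tau)$. The infima defining $\Lambda_{N,\tau}$ can be restricted to a common compact subset of $(0,\infty)$, so they converge by Dini's theorem. The sum lies between $x^{-2}\int_{x^2/\tau}^\infty\phi$ and $\pi^2/(6x^2)$, and only $x\le3$ matters. Letting $\tau\to\infty$ gives

$$
\min_x\{x+\pi^2/(6x^2)\}=(9\pi^2/8)^{1/3}.
$$

For any $\beta$, the constraints hold if every bridge stays in $[-x/2,x/2]$. For one bridge this has probability $\exp(-\pi^2\tau/(2x^2)+o(\tau))$. Thus $\overline\Lambda\le\min_x\{x+\pi^2/(2x^2)\}=\Lambda_\infty$.

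Finally, fix $\sigma\ge1$ and take $\lfloor\tau/\sigma\rfloor-1$ consecutive intervals of length $\sigma$ in $[0,\tau-\sigma]$. On each interval, the constraints imply $\max B_i^\circ-\min B_{i+1}^\circ\le x+\sigma^2/(2\beta)$. The ranges of the $N-2$ inner bridges on that interval therefore sum to at most $N(x+\sigma^2/(2\beta))+\|B_1^\circ\|+\|B_N^\circ\|$.

On $[0,\tau-\sigma]$, a bridge has density at most $\sqrt\tau$ with respect to Brownian motion. Let $O_\sigma$ be the Brownian range on $[0,\sigma]$. The exponential Markov inequality gives

$$
P_{N,\tau}\le C_\tau\,e^{N\tau(x+\sigma^2/(2\beta))}\Big[\sqrt\tau\,(\mathbb Ee^{-\sigma O_\sigma})^{\lfloor\tau/\sigma\rfloor-1}\Big]^{N-2}.
$$

Hence $\underline\Lambda(\beta)\ge-\sigma^{-1}\ln\mathbb Ee^{-\sigma O_\sigma}-\sigma^2/(2\beta)$. The range distribution [18] satisfies $-\ln\mathbb P\{O_1\le y\}\sim\pi^2/(2y^2)$ as $y\downarrow0$. By scaling and Laplace's method, the first term tends to $\Lambda_\infty$ as $\sigma\to\infty$. Let $\beta\to\infty$ and then $\sigma\to\infty$. ∎

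## Appendix C: The Converse

Fix a procedure satisfying (1), with miss probability $p$ and $\zeta\ge n^5$.

*Step 1: A stationary version.* Restart the procedure with a fresh seed after every alarm. Its age, seed and current history form a regenerative Markov chain. Start this chain from its normalized occupation measure over one cycle, which is invariant, and call the resulting law $\mathbb P$.

Under $\mathbb P$, each slot carries an alarm with probability at most $1/\zeta$, and $\mathbb Ec(\psi_k)\le\epsilon$. Put $Y_k=\sum_{i\le k}\xi_i$ and $\bar g=\mathbb Eg(\psi_1)$. By (5),

$$
\mathbb EY_k\le-k\bar g,\qquad\mathbb EY_k^2\le Ck^2. \tag{10}
$$

Let $\mathbb Q$ have the same initial state, with observations drawn from $f_1$ starting in slot 1. Then

$$
\mathbb Q\{\text{no alarm in }1,\dots,n\}=\frac{\sum_{j\ge0}\mathbb P_{j+1}\{T>j+n\}}{\mathbb E_\infty T}\le p. \tag{11}
$$

*Step 2: One window.* Put $h'=h-4\ln n\ge\ln n$ and $\Phi(m)=\sup_{0\le\alpha<K}\{\alpha m-\rho(\alpha)h'\}$.

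**Lemma 6.** *For all sufficiently large $m\le n$ and $i=n-m$, there is an event $\mathcal G$ with*

$$
\mathbb P(\mathcal G^c)\le2n^{-2},\qquad\mathbb E[e^{-Y_i};\mathcal G]\le np\,e^{Di+\Phi(m)}.
$$

*Proof.* We first show that a test on $m$ uncensored observations with false positive probability at most $e^{-h'}/n$ has miss probability at least $e^{-\Phi(m)}/n$.

Choose $\theta\in(0,1]$ with $mI_\theta=h'$, or $\theta=1$ if $mI_1<h'$. Put $J_\theta=I_\theta-\varphi'(\theta)$. For $\alpha=-\varphi(\theta)/\theta$ we have $J_\theta=\alpha-\rho(\alpha)I_\theta$. Thus $mJ_\theta\le\Phi(m)$ in both cases.

Draw the observations from the tilted density $f_0e^{\theta\ell-\varphi(\theta)}$. By the Berry–Esseen theorem, the event $|S_m-m\varphi'(\theta)|\le C_0$ has probability at least $2/\sqrt m$, for a suitable $C_0$ and all large $m$, uniformly in $\theta\in[0,1]$. On this event, the pre-change and post-change joint densities are at least $e^{-mI_\theta-C_0}$ and $e^{-mJ_\theta-C_0}$ times the tilted one, respectively. The part of the event on which the test declares a change thus has tilted probability at most $e^{C_0}/n\le1/\sqrt m$. The miss probability is therefore at least $e^{-mJ_\theta-C_0}/\sqrt m\ge e^{-\Phi(m)}/n$.

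Now let $\mathcal G$ be the event that no alarm occurs in slots $1,\dots,i$ and that the conditional probability, at time $i$, of an alarm in slots $i+1,\dots,n$ is at most $n^3/\zeta=e^{-h'}/n$. Markov's inequality gives $\mathbb P(\mathcal G^c)\le n/\zeta+n^{-2}$. On $\mathcal G$, the remaining slots form a test as above. By (11), $p\ge\mathbb Q(\mathcal G)e^{-\Phi(m)}/n$. Finally, $\mathbb Q(\mathcal G)=\mathbb E[e^{-Y_i-Di};\mathcal G]$. ∎

By (10) and Cauchy–Schwarz, $\mathbb E[Y_i\mid\mathcal G]\le C$. Jensen's inequality then gives $-\ln p\le D(n-m)+\Phi(m)+O(\ln n)$. Take $m=\min(n,\lfloor\rho'(D)h'\rfloor)$. If $m=n$, the supremum defining $\Phi$ is attained in $[0,D]$. Otherwise $\Phi(m)\le D(m+1)-\rho(D)h'$. In both cases,

$$
-\ln p\le E+O(\ln n). \tag{12}
$$

*Step 3: Neighboring windows.* Consider a sequence with $t>0$ and $\beta_n\to\beta<\infty$. Then $t$ is of order $n$ and $E=Dn-\rho(D)h$. Replace $t$ by the integer $n-\lfloor\rho'(D)h'\rfloor$, a change of $O(\ln n)$. Choose $b\sim(\kappa^2Vt^2)^{1/3}$ as in Appendix B. Then

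$$
L\sim(\kappa V^2t)^{1/3}\sim\frac{\kappa Vt}{b},\qquad\rho''(D)h=(\beta+o(1))\frac{b^2}{L}. \tag{13}
$$

Fix $N,\tau$ and $\delta\in(0,1)$, and put $\Delta=E+\ln p+\delta L$. By (12), $\Delta\ge0$ for large $n$. Our aim is to show $\liminf\Delta/L\ge\overline\Lambda(\beta)$, so we may assume $\Delta\le5L$.

Consider integers $|\sigma|\le\tau b$. If $\beta=0$, consider only $\sigma=0$ and omit the quadratic terms below. The Legendre transform of $\rho$ has slope $D$ and curvature $1/\rho''(D)$ at $\rho'(D)$. Hence, for $m=n-t-\sigma$,

$$
\Phi(m)\le Dm-\rho(D)h+\frac{L\sigma^2}{2\beta b^2}+o(L).
$$

Define

$$
Z_{k,\sigma}=Y_{k+t+\sigma}-Y_k+\Delta+\frac{L\sigma^2}{2\beta b^2}.
$$

Lemma 6 gives $\mathbb E[e^{-Z_{0,\sigma}};\mathcal G]\le e^{-\delta L+o(L)}\le n^{-2}$. By stationarity,

$$
\mathbb P\{Z_{k,\sigma}<0\}\le3n^{-2}. \tag{14}
$$

Also $\mathbb EZ_{0,0}^-\le n^{-2}+\mathbb E[|Y_t|;\mathcal G^c]=O(1)$. Together with (10), this yields

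$$
\mathbb EZ_{0,0}^++t\bar g\le\Delta+O(1). \tag{15}
$$

*Step 4: Stacking the laps.* Form the paths $w_1,\dots,w_N$ from blocks beginning just after the times $0,t,\dots,(N-1)t$. There are $O(b^2)=o(n^2)$ pairs $(k,\sigma)$ associated with these blocks. By (14), all the corresponding $Z_{k,\sigma}$ are nonnegative with probability $1-o(1)$.

For $s,s'$ multiples of $1/b$, put $k=(i-1)t+sb$ and $\sigma=(s'-s)b$. Then

$$
w_i(s)-w_{i+1}(s')-\frac{(s-s')^2}{2\beta}=\frac{Z_{(i-1)t,0}-Z_{k,\sigma}}L.
$$

Thus, with probability $1-o(1)$, we have $G_\beta(w_i,w_{i+1})\le Z_{(i-1)t,0}^+/L+o(1)$ for all $i<N$.

The remaining term of $\mathcal R(w)$ is at most $\|w_N\|+\|w_1\|$. By (15), $\bar g\le C/b$. Doob's inequality and $u^2\le Cg$ then give $\mathbb E\|w_i\|\le C\tau$, with $C$ independent of $N$ and $\tau$.

Apply Lemma 2(i) to $F=\min(\tau\mathcal R,F_0)$, with $F_0$ a constant. By (13), its regret term is $N\tau t\bar g/L+o(1)$. Use (15), let $F_0\to\infty$, and apply Lemma 4:

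$$
N\tau\liminf\frac\Delta L+C\tau^2\ge N(\tau-1)\Lambda_{N,\tau}(\beta)-N\ln\tau.
$$

Divide by $N\tau$. Let $N\to\infty$, then $\tau\to\infty$, then $\delta\to0$. Since the procedures were arbitrary,

$$
\liminf\frac{E+\ln p^*}{L}\ge\overline\Lambda(\beta). \tag{16}
$$

## Appendix D: Attaining the Bound

### A. The Case $t=o(n)$

Fix $\delta>0$. Take $a=\delta n^{1/3}$, $H=\lceil2\zeta\rceil$ and $r_k=-\eta k$, where $\eta=3C/a^2$ and $C$ is the constant of Lemma 3. In slots that are not awake, use $\psi^{-\eta+u_a(W_{k-1})}$. The right side of (9) is at most

$$
Qa-\eta H+CH(\eta^2+a^{-2})\le-\lambda H/n
$$

for large $n$. The procedure is therefore feasible. Lemma 1(ii), with $R_i=\eta i$, gives

$$
-\ln p_n\ge\max_{0\le\alpha\le D-\eta}\{\alpha n-\rho(\alpha)h\}-a-O(\ln n).
$$

By concavity, this maximum falls short of $E$ by at most

$$
\eta\,(n-\rho'(D-\eta)h)^+\le\eta\,(t+C\eta n)=o(n^{1/3}).
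$$

Here we used that $h=O(n)$ whenever the positive part is nonzero. Since $\delta$ is arbitrary, (12) now shows that

$$
-\ln p^*=E+o(n^{1/3})\qquad\text{if }t=o(n). \tag{17}
$$

### B. The Case $\beta_n\to\beta<\infty$

Use $t,b,L$ as in (13). Constants $C$ in this subsection depend only on the model and $\epsilon$.

*Step 1: Templates.* Fix $0<\delta\le1/4$ and put $\tau_0=\lceil\sqrt{10(\beta+1)}\,\rceil$. Choose a large $\tau$, then a large $N\ge1/\delta$, and then $x>0$, so that

$$
x+\gamma\le\underline\Lambda(\beta)+3\delta\le4,\qquad\text{where }\gamma=-\frac{\ln P_{N+2,\tau}(x,\beta)}{(N+2)\tau}. \tag{18}
$$

We may require in addition that

$$
\frac{\tau_0}{\delta^2}+\ln\frac\tau\delta\le\delta\tau,\qquad2(N+2)e^{-2\delta^2N^2/\tau}\le\tfrac12e^{-4(N+2)\tau}. \tag{19}
$$

A bridge satisfies $\mathbb P\{\|B^\circ\|>y\}\le2e^{-2y^2/\tau}$. By (19), at least half of the probability $P_{N+2,\tau}$ comes from configurations in which every bridge has norm at most $\delta N$. By separability, at least half of that probability is covered by finitely many balls of radius $\delta/2$. We take balls that meet this set of configurations and whose centers are Lipschitz and vanish at $0$ and $\tau$.

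Call these centers *templates*, and index their paths by $0,\dots,N+1$. Since $G_{\beta'}\downarrow G_\beta$ as $\beta'\downarrow\beta$, there is $\beta'\in(\beta,\beta+1)$ such that every template $w^*$ satisfies

$$
G_{\beta'}(w_i^*,w_{i+1}^*)\le x':=x+2\delta\le5,\qquad\|w_i^*\|\le2\delta N. \tag{20}
$$

For $w=(w_1,\dots,w_N)$, let $d(w)$ be the uniform distance to the nearest template, ignoring paths $0$ and $N+1$. A Brownian motion is a bridge plus an independent linear function. Requiring $|B_i(\tau)|\le\delta/2$ for each $i$ gives

$$
\mathbb P\{d(B)\le\delta\}\ge\tfrac14P_{N+2,\tau}(x,\beta)\Big(\frac{\delta}{3\sqrt\tau}\Big)^N.
$$

Apply Lemma 2(ii) to $F=F_0\min\{1,(d/\delta-1)^+\}$, where the constant $F_0$ is chosen in Step 3. We obtain a *nominal rule*, with strategies $\hat\psi_k$, increments $\hat\xi_k$ and paths $\hat w$, such that

$$
F_0\,\mathbb P\{d(\hat w)\ge2\delta\}+\frac1{\kappa V}\mathbb E\sum g(\hat\psi_k)\le N\tau(\gamma+C\delta). \tag{21}
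$$

*Step 2: The policy.* Divide time into *laps* of $t$ slots, and the laps into *groups* of $N$. Each lap begins with $n_c=\lfloor t/((\tau+\tau_0)b)\rfloor$ cells. A cell consists of $\tau b$ *active* slots followed by $\tau_0b$ *rest* slots. Fewer than $(\tau+\tau_0)b$ slots are left over in each lap. A *tile* consists of the $N$ cells that occupy the same position in the laps of one group.

Run a separate copy of the nominal rule on the observations in the active slots of each tile. An active slot is *live* if both of the following hold before it:

- all nominal increments in its tile have satisfied $|\hat\xi_k|\le\delta L$;
- some one template has been within $2\delta$ of $\hat w$ at all sampling times in the tile.

Define a path $y_k$, starting from zero, as follows.

- In a live slot, its increment is $\hat\xi_k/L$ clipped to $[-\delta,\delta]$.
- Once a tile is no longer live, fix a template that certified its last live slot. In the remaining active slots, $y$ follows the increments of that template.
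- During the rest slots of a cell, $y$ returns to zero at constant speed. It stays at zero in the leftover slots.

For a constant $\Theta$ chosen below, set

$$
r_k=Ly_k+4\delta NL\cdot\#\{\text{groups begun by slot }k\}-\frac{\Theta}{\tau_0b}\cdot\#\{\text{rest slots up to }k\}.
$$

Take $a=\delta L$, and let $H$ be the least multiple of $Nt$ that is at least $2\zeta$. In a live slot that is not awake, use $\hat\psi_k$. In any other slot that is not awake, $e=r_k-r_{k-1}$ is known in advance and is $O(1/L)$. There, use $\psi^{e+u_a(W_{k-1})}$.

This policy is adapted. In a live slot, the fusion center either uses $\hat\psi_k$ or receives all of $X_k$, so it can compute $\hat\xi_k$.

*Step 3: The communication rate.* We bound the contribution of one tile to (9), leaving aside the term $-N\Theta$ that it contributes to $r_H$.

The jump of $r$ at the start of a group adds at most $4(Q+1)\delta NL$ to $r_H$ and the charges together. Shared among the $n_c$ tiles of the group, this is at most $C\delta N\tau$ per tile, by (13). We now omit the jump.

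A live, awake slot has nonpositive expected charge by Lemma 3(ii). In a live slot that is not awake, $W$ moves only through clipping. Its expected charge is $\mathbb Eg(\hat\psi_k)+o(1/b)$ or less, by the uniform exponential moments. By (21), the live slots contribute at most $\kappa VN\tau(\gamma+C\delta)$.

By (21), the tile ceases to be live with probability at most $CN\tau/F_0+o(1)$. Each later active slot has conditional expected charge $O(1/b)$ by Lemma 3. The implied constant depends on $\delta$ and the templates, but not on $F_0$. Choose $F_0$ so large that these slots contribute at most $1$.

For large $n$, $y$ is within $4\delta$ of the template that certified the last live slot, throughout the active slots of the tile. In particular, $|y|\le4\delta$ when a rest period begins. By Lemma 3 and (19), the rest slots contribute at most $CN\tau_0/\delta^2\le C\delta N\tau$. The leftover slots contribute $O(1)$ per group, hence $o(1)$ per tile.

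For large $n$, the total is at most $\kappa VN\tau(\gamma+C_2\delta)$, where $C_2$ depends only on the model and $\epsilon$. Choose

$$
\Theta=\kappa V\tau\big(\gamma+(C_2+1)\delta\big).
$$

Every tile now contributes at most $-\kappa VN\tau\delta$ to (9). The number of tiles is of order $H/b$, and $b=o(n)$. The right side of (9) is therefore at most $-\lambda H/n$ for large $n$, and the procedure is feasible.

*Step 4: A bound on every sample path.* Let $z_k$ equal the certifying template of Step 3 during active periods, and zero elsewhere. Then $|y_k-z_k|\le4\delta$ and $|z_k|\le2\delta N$. We claim that, if $j$ and $j+i$ lie in the same group,

$$
z_j-z_{j+i}\le x'+\frac{(i-t)^2}{2\beta'b^2}. \tag{22}
$$

If $j+t$ and $j+i$ lie in the same active period, this is (20).

Otherwise, compare each template path with its two neighbors, which vanish at the endpoints. By (20), $|z_k|\le x'+s^2/(2\beta')$ whenever $k$ is $sb$ slots from either end of its active period. This proves (22) if at most one of $j+t$ and $j+i$ is active.

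If they lie in different active periods, then $|i-t|/b\ge s_1+\tau_0+s_2$, where $s_1b$ and $s_2b$ are their distances to the facing endpoints. Since $\tau_0^2\ge2\beta'x'$,

$$
z_j-z_{j+i}\le2x'+\frac{s_1^2+s_2^2}{2\beta'}\le x'+\frac{(s_1+\tau_0+s_2)^2}{2\beta'}.
$$

This proves (22).

If a group begins between $j$ and $j+i$, the jump of $r$ offsets $L(z_j-z_{j+i})$ entirely. Any $i$ consecutive slots include at most $n_c\tau_0b+|i-t|$ rest slots. By (13), $\Theta n_c\le L(\gamma+C\delta)$. Writing $\sigma=t-i$ and $S=\beta'b^2/L$, we may thus take

$$
R_i=L(x+\gamma+C\delta)+\min\Big\{\frac{\sigma^2}{2S},\,4\delta NL\Big\}+\frac{\Theta|\sigma|}{\tau_0b}. \tag{23}
$$

*Step 5: The miss probability.* We have $n-1-i=\rho'(D)h+\sigma+O(\ln n)$ and $\bar h=h+O(\ln n)$. Take $\alpha=D+\eta$ with $|\eta|\le n^{-1/6}$. Taylor's formula, (13) and $\beta'>\beta$ give

$$
Di+\alpha(n-1-i)-\rho(\alpha)\bar h\ge E+\eta\sigma-\tfrac12S\eta^2-O(\ln n).
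$$

Note that $S$ is of order $n$. If $|\sigma|\le n^{-1/6}S$, choose $\eta=\sigma/S$. This offsets the middle term of (23), and its last term is $O(n^{1/6})$.

Otherwise choose $\eta=n^{-1/6}\operatorname{sign}\sigma$. Then $\eta\sigma-S\eta^2/2\ge n^{-1/6}|\sigma|/2$, which exceeds the last two terms of (23) together for large $n$.

By Lemma 1(ii), $-\ln p_n\ge E-L(x+\gamma+C\delta)-o(L)$. Using (18) and letting $\delta\to0$,

$$
\limsup\frac{E+\ln p^*}{L}\le\underline\Lambda(\beta). \tag{24}
$$

## Appendix E: Proofs of Theorems 1 and 2

Fix a model satisfying the assumptions. One exists by Theorem 3. Every $\beta\in[0,\infty)$ is the limit of $\beta_n$ along some sequence with $n\to\infty$ and $\zeta\ge n^5$. By (16) and (24), $\overline\Lambda(\beta)\le\underline\Lambda(\beta)$. Hence $\Lambda(\beta)$ exists, and along every such sequence,

$$
\frac{E+\ln p^*}{(\kappa V^2t)^{1/3}}\to\Lambda(\beta). \tag{25}
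$$

To prove continuity, let $\beta^{(j)}\to\beta$. For each $j$, choose $n\ge j$ and $\zeta\ge n^5$ so that $\beta_n$ is within $1/j$ of $\beta^{(j)}$ and the ratio in (25) is within $1/j$ of $\Lambda(\beta^{(j)})$. Applying (25) to this new sequence gives $\Lambda(\beta^{(j)})\to\Lambda(\beta)$. With Lemma 5, this proves Theorem 1.

Every sequence with $n\to\infty$ and $\zeta\ge n^5$ has a subsequence on which either $t=o(n)$ or $\beta_n$ converges to a finite limit. In the first case, (3) follows from (17) and the boundedness of $\Lambda$. In the second, it follows from (25) and continuity. This proves Theorem 2, including its uniformity. ∎

## Appendix F: Proof of Theorem 3

Assumption 1 holds because $\varphi(\theta)=K\theta(\theta-1)$. For Assumption 2 we reduce the choice of strategy to a truncated-loss problem, as is done in remote estimation [20]. By independence, maximizing $K(\psi)-\lambda c(\psi)$ separates across sensors, each paying $y=\lambda/M$ per transmission. In this proof $\lambda$ ranges over $(0,\infty)$.

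Consider one sensor, whose log-likelihood ratio is $Z\sim\mathcal N(-\mu^2/2,\mu^2)$ before the change. Let $A$ be its silence event, let $z_A=\ln\mathbb E[e^Z\mid A]$, and put $\chi(z)=e^z-1-z$. The divergence lost by censoring is

$$
\mathbb E[\chi(Z-z_A);A]=\min_z\mathbb E[\chi(Z-z);A].
$$

The sensor must therefore maximize $\mathbb E[y-\chi(Z-z_A);A]$. The maximum equals $\max_z\Omega(z,y)$, where

$$
\Omega(z,y)=\mathbb E\,(y-\chi(Z-z))^+ .
$$

The function $\Omega$ is positive and smooth for $y>0$, and it vanishes as $|z|\to\infty$. Differentiation gives $(\ln\Omega)_{zz}=-\mu^{-2}+\mu^{-4}v$. Here $v$ is the variance of the density proportional to $(y-\chi)^+$ times the density of $Z-z$.

The Brascamp–Lieb inequality [19] states that a density $e^{-\Upsilon}$ on an interval, with $\Upsilon''>0$, has variance at most the mean of $1/\Upsilon''$. In our case $\Upsilon''>\mu^{-2}$, so $v<\mu^2$. Thus $\Omega(\cdot,y)$ has a unique maximizer $z(y)$, at which $\Omega_{zz}<0$. By the implicit function theorem, $z(y)$ is smooth.

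The event $A_y=\{\chi(Z-z(y))\le y\}$ is an optimal silence event. Its probability is $\Omega_y(z(y),y)$, and

$$
\frac d{dy}\mathbb P(A_y)=\Omega_{yy}-\frac{\Omega_{zy}^2}{\Omega_{zz}}>0,
$$

because $\Omega_{yy}$ is the positive density of $\chi(Z-z)$ at $y$. As $y\to0$, the silence interval shrinks to length zero, so $\mathbb P(A_y)\to0$. Comparison with permanent silence gives $\mathbb P(A_y^c)\le\mu^2/(2y)$.

The optimal network rate is therefore a smooth bijection $\lambda\mapsto c_\lambda$ from $(0,\infty)$ onto $(0,1)$, with negative derivative. The corresponding strategy attains $D(c_\lambda)$, and $D'(c_\lambda)=\lambda$. This proves parts 1 and 2 of Assumption 2.

For part 3, let $(c(\psi),K(\psi))\to(\epsilon,D(\epsilon))$ and choose $\lambda$ with $c_\lambda=\epsilon$. The objective of each sensor then approaches its maximum. The shortfall is

$$
\Omega(z(y),y)-\Omega(z_A,y)+\mathbb E\big[\,|y-\chi(Z-z_A)|\,;\,A\,\triangle\,\{\chi(Z-z_A)\le y\}\big].
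$$

Hence $z_A\to z(y)$ and $\mathbb P(A\triangle A_y)\to0$. It follows that $\ell^\psi$ converges in probability to the log-likelihood ratio of the optimal strategy. The uniform exponential moments give convergence of the variances. The limit is positive because that log-likelihood ratio is not constant. ∎
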